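# Inverse Inequalities and Sampling Lower Bounds for Deterministic Shallow Networks with Localized Activations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bi and Deng bounded the Sobolev Gram condition numbers of deterministic Gaussian and tanh-difference ridge families with $N\asymp M^d$ features by $\exp(CM^2/\log M)$. We study the instability that no change of basis removes from these families, whose offsets cover the full domain radius in every direction. On every bounded convex domain in $\mathbb R^d$, $d\ge2$, other than a ball centered at the origin, the largest ratio $\|v\|_{H^m}/\|v\|_{L^2}$ over the span has order $(M^3/\log M)^m$. The one exception is the tanh difference with $d\ge3$, where our upper bound is larger by a factor $\log^{2m}M$. The upper bounds hold on all bounded Lipschitz domains. Under the parameter conditions for approximation of order $s>m$, the same estimates describe the smallest condition number that one basis can give to both the $L^2$ and $H^m$ Gram matrices. On convex polytopes, exact recovery from $n\le cN^3/\log^dN$ uniformly spread samples amplifies errors by at least $\exp(cM^3n^{-1/d}/\log M)$.

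**Keywords:** inverse inequality, Gram matrix, deterministic neural network, ridge function, sampling, Runge phenomenon.

## 1. Introduction

This paper concerns the basis-independent stability of deterministic ridge spaces on a bounded Lipschitz domain $\Omega\subset\mathbb R^d$, $d\ge2$. The spaces $V_M$ are those of Bi and Deng [1]. They are spanned by $N\asymp M^d$ features $\sigma((\omega\cdot x-b)/\varepsilon)$, where $\sigma$ is a Gaussian or a difference of two hyperbolic tangents. In every direction, the offsets extend to the radius $R=\sup_\Omega|x|$. With suitable parameters, these spaces have the optimal Sobolev approximation order [1, 3].

Bi and Deng proved that the raw and column-normalized $H^m$ Gram matrices have condition numbers at most $\exp(CM^2/\log M)$. On certain ellipsoids they obtained matching lower bounds, except for normalized Gaussians. Normalization is only one change of basis, and we ask how far any other could improve their result.

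A single Gram matrix can always be made the identity, so the question has content only when two norms are compared. A Galerkin method compares $H^m$ with $L^2$ through the stiffness and mass matrices. A collocation method compares a continuous norm with a sampled one. We estimate both comparisons.

Erdélyi [5] proved Bernstein inequalities for Gaussian translates on the line. Nielsen [6] disproved the expected isotropic inequalities for radial Gaussians with free centers. Inverse and sampling estimates have been studied for univariate logistic spaces [7] and for $\mathrm{ReLU}^k$ networks [8], and stable sampling of tanh networks is considered in [9]. Another version [2] of the Bi–Deng paper cuts the offsets off near the support function of $\Omega$. For that smaller family it obtains condition numbers $e^{O(M)}$ when $d=2$ and $e^{O(M\log M)}$ when $d\ge3$. We know of no earlier sharp inverse inequality for multivariate ridge spaces of this kind.

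Our arguments draw on several classical ideas. Newman [10] showed that the Markov constant of decaying real exponentials on a half-line is comparable to the sum of their exponents. Platte and Driscoll [11] treated equispaced Gaussians as weighted polynomials. For polynomials, the instability of equispaced sampling is quantified in [12, 13], and random sampling is analyzed in [14]. The passage from growth estimates to polynomial behavior is in the spirit of Roytwarf and Yomdin [15].

Put $\Lambda=M^3/\log M\asymp N^{3/d}/\log N$. For the spaces of [1], with midpoint or Gauss–Legendre offsets, we prove the following. For the tanh difference with $d\ge3$, the upper bounds in items 1 and 2 have $\Lambda\log^2M$ in place of $\Lambda$.

1. On every bounded Lipschitz domain, $\|v\|_{H^m}\le C\Lambda^m\|v\|_{L^2}$ for $v\in V_M$. The order $\Lambda^m$ is attained on every convex domain except the centered ball. On a cube, polynomial and uniform spline spaces of comparable dimension give $M^{2m}$ and $M^m$.
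2. On the same convex domains, and under the approximation conditions of order $s>m$, every basis leaves either the $L^2$ or the $H^m$ Gram matrix with condition number at least $c\Lambda^m$. Some basis makes both at most $C\Lambda^m$.
3. On a convex polytope, exact recovery from $n\le c\Lambda^d$ uniformly spread samples amplifies errors by at least $\exp(c\Lambda n^{-1/d})$. Stability therefore requires $n\gtrsim N^3/\log^dN$. For $n\asymp N$, the exponent $M^2/\log M$ of [1] reappears, now independently of the basis and for both activations.

The lower bounds use features centered outside the domain. Such features arise whenever the offset range ignores the direction, as in [1] and [4], unless the convex hull of the domain is a centered ball. The lower bounds do not apply to the trimmed family of [2], and Section 7.4 shows that they fail for its Gaussian version.

Section 2 states the results. Sections 3–5 prove a local growth estimate, from which Section 6 derives the upper bounds. Sections 7 and 8 contain the lower bounds and the sampling results.

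## 2. Ridge families and the main theorems

### 2.1. Ridge families

We work with a larger class than that of [1]. Let $\sigma$ be one of
$$
\sigma_G(t)=e^{-t^2},\qquad \sigma_D(t)=\tanh(t+1)-\tanh(t-1),\qquad \tanh t,
$$
and set
$$
V_M=\operatorname{span}_{\mathbb C}\Big\{\sigma\Big(\frac{\omega\cdot x-b}{\varepsilon}\Big):\omega\in X_M,\ b\in\mathcal B_M\Big\}.
$$
A set is *$h$-dense* in another if it comes within distance $h$ of each point of the latter. Fix $C_0\ge1$. We make three assumptions throughout.

**Directions.** The finite set $X_M=-X_M\subset\mathbb S^{d-1}$ is $C_0/M$-dense in the sphere. It is either *separated*, with mutual distances at least $1/(C_0M)$, or the *recursive grid* of [1, Section 2.1]. That grid starts from an even number, comparable to $M$, of equispaced points on the circle. For $j=3,\dots,d$, each point $\xi$ is replaced by the points $(\sqrt{1-t^2}\,\xi,t)$, where $t$ ranges over the zeros of a symmetric Jacobi polynomial of degree comparable to $M$. For $d=2$ the grid is separated.

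**Offsets.** The set $\mathcal B_M=-\mathcal B_M\subset[-R-1,R+1]$ has $K\le C_0M$ elements and is $C_0/M$-dense in $[-R,R]$.

**Scale.** Define
$$
\ell=\begin{cases}M\varepsilon^2,&\sigma=\sigma_G,\\ \varepsilon,&\text{otherwise},\end{cases}
\qquad \Lambda=\frac{M^2}{\ell}.
$$
We assume that $\ell\ge1/M$ and that $\ell\to0$ as $M\to\infty$.

The midpoint and Gauss–Legendre families of [1] satisfy these assumptions. The density conditions follow from the distribution of Jacobi zeros [16, Theorem 8.9.1]. For both activations, the scales of [1] give
$$
\ell=\frac{\log(M+2)}M,\qquad \Lambda=\frac{M^3}{\log(M+2)}.
$$

The *exceptional case* is the one in which $\sigma\ne\sigma_G$, $d\ge3$, and $X_M$ is the recursive grid. Set $D=M\log M$ in that case and $D=M$ otherwise. Put $\Lambda_+=D^2/\ell$, so that $\Lambda_+=\Lambda$ outside the exceptional case.

All statements are for sufficiently large $M$. The constants $c,C>0$ may depend on the domain, the fixed construction parameters, and the norm indices. They do not depend on $M$ or on the function considered.

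### 2.2. Inverse inequalities and Gram matrices

Although $V_M$ is spanned by about $M^d$ features, its elements behave at scale $\ell$ like polynomials of degree $O(D)$.

**Theorem 2.1 (Local polynomial degree).** *There is $a>0$ with the following property. For every $v\in V_M$ and $x_0\in\overline\Omega$, some polynomial $P$ of degree at most $CD$ satisfies*
$$
|v(x)-P(x)|\le e^{-M}\|v\|_{L^\infty(\Omega)}\qquad(x\in\mathbb C^d,\ |x-x_0|\le a\ell).
$$

For an integer $m\ge0$ and $1\le p\le q\le\infty$, define
$$
I_{m,p,q}=\sup_{0\ne v\in V_M}\frac{\|v\|_{W^{m,q}(\Omega)}}{\|v\|_{L^p(\Omega)}}.
$$

**Theorem 2.2 (Inverse inequalities).** *On every bounded Lipschitz domain,*
$$
I_{m,p,q}\le C\Lambda_+^{\,m+d(1/p-1/q)}.\tag{2.1}
$$
*The lower bound*
$$
I_{m,p,q}\ge c\Lambda^{m+d(1/p-1/q)}\tag{2.2}
$$
*holds in each of the following cases:*

1. *$\Omega$ is a convex polytope;*
2. *$p=q$, and $\Omega$ is convex and different from $B_R(0)$;*
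3. *$p=q=\infty$, and the convex hull of $\Omega$ is different from $B_R(0)$.*

For a basis of $V_M$, let $H_0$ and $H_m$ be its Gram matrices in $L^2(\Omega)$ and in the full $H^m(\Omega)$ inner product. Write $\kappa_2$ for the spectral condition number.

**Corollary 2.3 (Simultaneous conditioning).** *On every bounded Lipschitz domain, some basis satisfies $\kappa_2(H_0)=\kappa_2(H_m)\le C\Lambda_+^m$. Suppose that $\Omega\ne B_R(0)$ is convex and that $V_M$ contains a nonzero $v$ with $\|v\|_{H^m}\le C\|v\|_{L^2}$. Then every basis satisfies*
$$
\kappa_2(H_0)\,\kappa_2(H_m)\ge c\Lambda^{2m}.
$$

Such a $v$ exists whenever the approximation theorem recalled in [1, Section 2.1] applies with $s>m$. One takes the approximant of the constant function.

### 2.3. Sampling

For a finite set $Z\subset\overline\Omega$, let $\|v\|_{Z,p}$ be the $L^p$ norm for the uniform probability measure on $Z$. Set
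$$
\Gamma_p(Z)=\sup_{0\ne v\in V_M}\frac{|\Omega|^{-1/p}\|v\|_{L^p(\Omega)}}{\|v\|_{Z,p}}\in(0,\infty].
$$
Every reconstruction map that is exact on $V_M$ has Lipschitz constant at least $\Gamma_p(Z)$ in these norms. When it is finite, $\Gamma_2(Z)$ is the norm of the least-squares map.

**Theorem 2.4 (Sampling lower bound).** *Let $x_0$ be a vertex of a convex polytope $\Omega$, and fix $A_0>0$. Put $\eta=(\#Z)^{-1/d}$, and suppose that*
$$
\#\{z\in Z:|z-x_0|\le\rho\}\le A_0(\rho/\eta)^d\qquad(\rho\ge\eta).\tag{2.3}
$$
*There are $c,C>0$, independent of $Z$, such that $\Lambda\eta\ge C$ implies*
$$
\Gamma_p(Z)\ge e^{c\Lambda\eta}\qquad(1\le p\le\infty).
$$

Condition (2.3) is what we mean by uniformly spread samples.

**Corollary 2.5 (Sampling thresholds).** *Exclude the exceptional case.*

1. *Let $\Omega=(-1,1)^d$ and $Z_J=\{-1+2j/J:0\le j\le J\}^d$. Then*
$$
ce^{c\Lambda/J}\le\Gamma_\infty(Z_J)\le Ce^{C\Lambda/J},
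$$
*where the lower bound holds for all $J\ge1$ and the upper bound for $J\ge CM/\ell$. Thus $\Gamma_\infty(Z_J)$ stays bounded if and only if $\#Z_J\gtrsim\Lambda^d$.*
2. *Let $Z$ consist of $n$ independent uniform points in a convex polytope, and let $0<\vartheta<1$. If $n\le c_\vartheta\Lambda^d$, then $\Gamma_2(Z)\ge\exp(c_\vartheta\Lambda n^{-1/d})$ with probability at least $1-\vartheta$. If $n\ge C\Lambda^d\log(M/\vartheta)$, then $\Gamma_2(Z)\le\sqrt2$ with probability at least $1-\vartheta$.*

### 2.4. Proof outline

For a holomorphic function $V$, write $|V|_\rho$ for its maximum modulus on the complex Euclidean ball of radius $\rho$ about zero. Given $v\in V_M$ and $x_0\in\overline\Omega$, put $V(y)=v(x_0-\ell y)$. The upper bounds rest on the growth estimate
$$
|V|_1\le e^{CD}|V|_{1/2}.\tag{2.4}
$$
Its proof never estimates the output coefficients, and so avoids the exponent $M^2/\log M$.

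For the lower bounds, we show that exterior features reproduce polynomials of degree $cM$ times a decaying exponential, with exponentially small error. These functions live in a layer of width $\ell$ and resolve the length $\ell/M^2=1/\Lambda$ at its edge.

## 3. Polynomials on the direction set

### 3.1. Polynomial estimates

Let $\|P\|_c$ be the sum of the moduli of the monomial coefficients of $P$. This norm is submultiplicative. For each convex body $S$ there is $A\ge2$ such that
$$
\|P\|_c\le\frac{A^n}{|S|}\int_S|P|\qquad(\deg P\le n,\ n\ge1).\tag{3.1}
$$
This follows by expanding $P$ in Legendre polynomials on a cube inside $S$.

We also use the classical Markov and Nikolskii inequalities [17], [18, Chapter 4]. For an interval $I$, a parallelepiped $S\subset\mathbb R^d$, and degree at most $n$, they read
$$
\|P^{(j)}\|_{L^p(I)}\le C\Big(\frac{n^2}{|I|}\Big)^j\|P\|_{L^p(I)},\qquad
\|P\|_{L^\infty(S)}\le C\Big(\frac{n^{2d}}{|S|}\Big)^{1/p}\|P\|_{L^p(S)}.\tag{3.2}
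$$

For $n\ge2$, define the Fejér polynomial
$$
\psi_n(s)=\prod_{j=1}^{n-1}\Big(1-\frac{s}{\sin^2(j\pi/n)}\Big),\qquad
\psi_n(\sin^2\theta)=\Big(\frac{\sin n\theta}{n\sin\theta}\Big)^2.\tag{3.3}
$$
It satisfies
$$
0\le\psi_n(s)\le\min\{1,(n^2s)^{-1}\}\ \text{ on }[0,1],\qquad
\psi_n\ge\tfrac23\ \text{ on }[0,n^{-2}],\qquad
\|\psi_n\|_c\le6^n.\tag{3.4}
$$
The second bound uses $\sum_j\sin^{-2}(j\pi/n)=(n^2-1)/3$. The third uses $\|\psi_n\|_c=\psi_n(-1)=(T_n(3)-1)/(2n^2)$, where $T_n$ is the Chebyshev polynomial.

### 3.2. Cardinal polynomials and degree reduction

The recursive grid clusters near its poles, which causes a logarithmic loss in the bound for its cardinal polynomials. Part (b) below is unaffected by this clustering.

**Lemma 3.1.** *There is an integer $1\le r\le CM$ with the following properties.*

*(a) Each $\omega\in X_M$ has a polynomial $L_\omega$ of degree at most $r$ with $L_\omega(\xi)=\delta_{\omega\xi}$ on $X_M$. Its coefficient norm is at most $e^{CM}$ for separated sets and at most $e^{CM\log M}$ for the recursive grid.*

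*(b) In both cases, every monomial $\omega^\alpha$ agrees on $X_M$ with a polynomial of degree at most $r$ and coefficient norm at most $e^{CM}(3d)^{d|\alpha|}$.*

*Proof.* Let $X_M$ be separated, and consider the matrix with entries $\psi_n((1-\omega\cdot\xi)/2)^d$. Its diagonal entries are one. Its other entries are at most $(2/(n|\omega-\xi|))^{2d}$, so each off-diagonal row sum is at most $C(M/n)^{2d}$.

For a suitable $n\asymp M$, the inverse matrix therefore has absolute row sums at most two. The resulting cardinal polynomials have degree at most $dn$ and norm at most $2(6\sqrt d)^{dn}$. This proves (a). Lagrange interpolation gives (b), since $\#X_M\le CM^{d-1}$.

For the recursive grid, (a) is [1, Lemma 3.3]. To prove (b), put $w_j=\omega_j^2$ and $\rho_j=1-w_{j+1}-\dots-w_d$. By construction, there are sets $A_j\subset[0,1]$ with at most $CM$ elements such that $w_j\in\rho_jA_j$ at every grid point. Here $A_1=\{1\}$.

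Let $\sum_i\gamma_it^i$ be the polynomial of least degree interpolating $t^k$ on $A_j$. Its divided differences of order $i$ are at most $\binom ki$. Newton's formula thus gives $\sum_i|\gamma_i|\le\sum_i\binom ki2^i=3^k$. On the grid,
$$
w_j^k=\sum_{i\le\min\{k,\,\#A_j-1\}}\gamma_i\,w_j^i\rho_j^{k-i}.
$$
This substitution does not raise the total degree or involve $w_1,\dots,w_{j-1}$. It multiplies the coefficient norm by at most $(3d)^k$.

Write $\omega^\alpha$ as a square-free monomial times a monomial in $w$, and substitute successively for $j=1,\dots,d$. The result has degree at most $d+2\sum_j\#A_j$ in $\omega$ and norm at most $(3d)^{d|\alpha|}$. ∎

### 3.3. Taylor coefficients of the profiles

For real $u$, define the profile space
$$
E_u=\operatorname{span}\Big\{s\mapsto\sigma\Big(\frac{u-b-\ell s}{\varepsilon}\Big):b\in\mathcal B_M\Big\}.
$$
Its elements are holomorphic for $|\operatorname{Im}s|<\pi/2$. We have
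$$
V(y)=\sum_{\omega\in X_M}f_\omega(\omega\cdot y),\qquad f_\omega\in E_{\omega\cdot x_0}.
$$
Since $\sigma$ is even or odd and the offsets are symmetric, averaging over antipodal pairs lets us assume that $f_{-\omega}(s)=f_\omega(-s)$.

Write $f_\omega(s)=\sum_kf_{\omega,k}s^k$, and put $\mu_k(G)=\sum_\omega f_{\omega,k}G(\omega)$. Let $\Pi_n$ retain the Taylor terms of degree at least $n$.

**Lemma 3.2.** *For every polynomial $P$ of degree at most $k$,*
$$
|\mu_k(P)|\le(2d)^k\|P\|_c\,|V|_{1/2}.\tag{3.5}
$$
*If $k\ge r$ and $G$ is entire, then, with $\rho_0=2(3d)^d$,*
$$
|\mu_k(G)|\le e^{CM}(2d)^k\,|V|_{1/2}\max_{|\zeta_1|,\dots,|\zeta_d|\le\rho_0}|G(\zeta)|.\tag{3.6}
$$

*Proof.* For $|\alpha|=k$, the coefficient of $y^\alpha$ in $V$ is $(k!/\alpha!)\mu_k(\omega^\alpha)$. Cauchy's estimate gives $|\mu_k(\omega^\alpha)|\le(2\sqrt d)^k|V|_{1/2}$.

Now let $|\alpha|<k$. If $k-|\alpha|$ is odd, then $\mu_k(\omega^\alpha)=0$ by symmetry. If it is even, multiply $\omega^\alpha$ by $(\omega_1^2+\dots+\omega_d^2)^{(k-|\alpha|)/2}$, which has norm at most $d^{k/2}$. This proves (3.5).

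For (3.6), expand $G$ in monomials and apply Lemma 3.1(b) and (3.5) to each one. Cauchy's estimate leaves the convergent sum $\sum_\alpha2^{-|\alpha|}$. ∎

Cauchy's estimate also gives $|V-\Pi_nV|_1\le2^n|V|_{1/2}$. To prove (2.4), it therefore suffices to bound $|\Pi_nV|_1$ for one $n\le CM$.

## 4. The Gaussian growth estimate

Let $\sigma=\sigma_G$ and $\tau=M\ell\le M$. Then $E_u$ is spanned by the functions $\phi_{b-u}$, where
$$
\phi_\beta(s)=e^{-2M\beta s-\tau s^2}.\tag{4.1}
$$
We express the Taylor tail of a profile through finitely many coefficients, with holomorphic dependence on $u$.

**Lemma 4.1.** *Let $n=r+2K$. There are entire functions $G_k(s,u)$, $r\le k<n$, such that*
$$
\Pi_nf(s)=\sum_{k=r}^{n-1}f_kG_k(s,u)\qquad\Big(f=\sum_kf_ks^k\in E_u\Big).
$$
*For every fixed $U\ge1$, one has $|G_k(s,u)|\le e^{C_UM}$ when $|s|,|u|\le U$.*

*Proof.* Put $w(s)=e^{\tau s^2-2Mus}$. The operator
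$$
\mathcal D_u=\prod_{b\in\mathcal B_M}\big(\partial_s+2\tau s+2M(b-u)\big)
=w^{-1}\prod_{b\in\mathcal B_M}(\partial_s+2Mb)\,w
$$
annihilates $E_u$ and changes the degree of a monomial by at most $K$. Thus $\mathcal D_u\Pi_nf=-\mathcal D_u(f-\Pi_nf)$ has no terms of degree below $n-K$. Monomials of degree below $r$ contribute only to those terms, so
$$
\mathcal D_u\Pi_nf=\sum_{k=r}^{n-1}f_kg_k,\qquad g_k=-\Pi_{n-K}\mathcal D_us^k.
$$

Let $\Phi(s)$ be the divided difference of $\lambda\mapsto e^{\lambda s}$ at the $K$ points $-2Mb$. It is the initial-value kernel of $\prod_b(\partial_s+2Mb)$. Since $\Pi_nf$ vanishes to order at least $K$ at zero, the asserted identity holds with
$$
G_k(s,u)=w(s)^{-1}\int_0^s\Phi(s-t)w(t)g_k(t)\,dt.
$$

The Hermite–Genocchi formula gives $|\Phi(s)|\le|s|^{K-1}e^{2M(R+1)|s|}/(K-1)!$. On polynomials of degree at most $n+K$, each factor of $\mathcal D_u$ multiplies the coefficient norm by at most $C_UM$. Hence $\|g_k\|_c\le(C_UM)^K$. The bound on $G_k$ follows, because $(C_UM)^{K-1}/(K-1)!\le e^{C_UM}$ and all other factors are at most $e^{C_UM}$. ∎

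*Proof of (2.4) for the Gaussian.* Lemma 4.1 gives
$$
\Pi_nV(y)=\sum_{k=r}^{n-1}\mu_k\big(\zeta\mapsto G_k(\zeta\cdot y,\zeta\cdot x_0)\big).
$$
For $|y|\le1$, apply (3.6) and the lemma with $U=\sqrt d\,\rho_0(1+R)$. Since $n\le CM$, we obtain $|\Pi_nV|_1\le e^{CM}|V|_{1/2}$. ∎

## 5. The tanh and tanh-difference growth estimate

Here $\ell=\varepsilon$. With $z=e^{-2s}$ and $x_b=e^{2(u-b)/\varepsilon}$,
$$
\tanh\Big(\frac{u-b}\varepsilon-s\Big)=1-\frac2{1+x_bz}.\tag{5.1}
$$
Every profile is therefore a rational function of $z$ with at most $2K$ poles, all negative.

As in [1, Section 5], we clear these poles and use the period $i\pi$. Recovering a polynomial of degree $n$ from its difference, as in [1, Lemma 5.3], costs $e^{Cn\log n}$. We recover it only modulo periodic exponentials, at a cost of $e^{Cn}$. The tool is the classical contour-integral solution of a difference equation [19].

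**Lemma 5.1.** *Let $n\ge1$, let $x_1,\dots,x_n\ge0$, and put $\mathcal Q(z)=\prod_j(1+x_jz)/(1+x_j)$. Let $\mathcal P$ and $P$ be polynomials of degree at most $n$. For $0<a\le1$, the function*
$$
F(s)=\frac{\mathcal P(e^{-2s})}{\mathcal Q(e^{-2s})}-P(s)
$$
*satisfies $|F|_1\le e^{C_an}|F|_a$, where $C_a$ depends only on $a$.*

*Proof.* Write $\mathcal Q$ for $\mathcal Q(e^{-2s})$. On $|s|\le10$ we have $|\mathcal Q|\le e^{20n}$. On $|s|\le1$ we have $|\arg z|\le2$, so $|1+x_jz|\ge(1+x_j|z|)\cos1$ and $|\mathcal Q|\ge e^{-Cn}$. The function $H=\mathcal QF$ is entire, and we may assume that $|H|_5=1$.

*Step 1: bound the difference of $P$.* Put $\Delta P(s)=P(s+i\pi)-P(s)=\sum_{k<n}a_ks^k$. Periodicity gives
$$
H(s+i\pi)-H(s)=-\mathcal Q\,\Delta P(s).
$$
Since $1+\pi<5$, it follows that $|\Delta P|_1\le e^{Cn}$. Hence $|a_k|\le e^{Cn}$.

*Step 2: construct a controlled solution.* For odd positive integers $\rho$, define
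$$
P_\rho(s)=\frac1{2\pi i}\int_{|\lambda|=\rho}\frac{e^{\lambda s}}{e^{i\pi\lambda}-1}\sum_{k<n}\frac{k!\,a_k}{\lambda^{k+1}}\,d\lambda.
$$
Then $\Delta P_\rho=\Delta P$. The function $P_1$ is a polynomial, so $P-P_1$ is constant. Taking residues at the nonzero even integers shows that
$$
P-P_{2n+1}\in\operatorname{span}\{z^j:|j|\le n\}.
$$
The circle $|\lambda|=2n+1$ stays at distance at least one from $2\mathbb Z$, so $|e^{i\pi\lambda}-1|\ge c$ on it. Also $k!\le(2n+1)^k$. Consequently $|P_{2n+1}|_{10}\le e^{Cn}$.

*Step 3: estimate the periodic part.* The function $H+\mathcal QP_{2n+1}$ is a Laurent polynomial in $z$ with exponents in $[-n,2n]$. It is bounded by $e^{Cn}$ on $|z|=1$, and so are its coefficients. Thus $|H|_{10}\le e^{Cn}$.

Hadamard's three-circles theorem now gives $|H|_a\ge e^{-C_an}$, while $|H|_1\le1$. The bounds on $\mathcal Q$ finish the proof. ∎

*Proof of (2.4) for tanh and the tanh difference.* For $k\ge r$, Lemma 3.1(a) and (3.5) give
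$$
|f_{\omega,k}|=|\mu_k(L_\omega)|\le(2d)^ke^{CD}|V|_{1/2}.
$$
Hence $|\Pi_rf_\omega|_{1/(4d)}\le2e^{CD}|V|_{1/2}$. Apply Lemma 5.1 to $F=\Pi_rf_\omega$ with $n=\max\{2K,r\}$, and sum over the $O(M^{d-1})$ directions. This gives $|\Pi_rV|_1\le e^{CD}|V|_{1/2}$. ∎

## 6. Inverse-inequality upper bounds

Since $\Omega$ is Lipschitz, finitely many open sets $U_i$ cover $\overline\Omega$, and there are open truncated cones $\mathcal C_i$ with $x+\mathcal C_i\subset\Omega$ for $x\in\overline\Omega\cap U_i$. Hence there is a finite list of parallelepipeds $S$ in the real unit ball, each with a vertex at zero, with the following property. For every $x_0\in\overline\Omega$, one of them satisfies $x_0-tS\subset\overline\Omega$ for all $t>0$ below a fixed threshold.

*Proof of Theorem 2.1.* Choose $A$ so that (3.1) holds for all these parallelepipeds, and set $a=1/(e^2A)$. Since $\log|V|_\rho$ is convex in $\log\rho$, estimate (2.4) gives $|V|_1\le e^{C_1D}|V|_a$.

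Let $P$ be the Taylor polynomial of $V$ of degree $n=\lceil(C_1+2)D\rceil$, and put $E=|V-P|_a$. Then
$$
E\le2a^n|V|_1\le2e^{-n}A^{-n}|V|_a.
$$
Applying (3.1) to $P(a\,\cdot)$ gives
$$
|V|_a\le E+A^n\big(\|v\|_{L^\infty(\Omega)}+E\big).
$$
Thus $E\le2e^{-n}(\|v\|_{L^\infty(\Omega)}+2E)$. Since $n\ge2M$, this yields $E\le e^{-M}\|v\|_{L^\infty(\Omega)}$. ∎

The next lemma proves (2.1) when $n=CD$ and $\varrho=a\ell$. Its slicing argument is standard for polynomials on Lipschitz domains; compare [20].

**Lemma 6.1.** *Let $1\le n\le M^2$, and let $\varrho\ge c/M$ tend to zero. Suppose that, on the complex ball of radius $\varrho$ about each point of $\overline\Omega$, the function $v$ is holomorphic and lies within $e^{-M}\|v\|_{L^\infty(\Omega)}$ of a polynomial of degree at most $n$. Then*
$$
\|v\|_{W^{m,q}(\Omega)}\le C(n^2/\varrho)^{m+d(1/p-1/q)}\|v\|_{L^p(\Omega)}.
$$

*Proof.* Choose $x_0\in\overline\Omega$ where $|v|$ is largest, and apply (3.2) to the local polynomial on $x_0-\varrho S$. This gives
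$$
\|v\|_\infty\le C(n^2/\varrho)^{d/p}\|v\|_p+Cn^{2d}e^{-M}\|v\|_\infty.
$$
Absorbing the last term and interpolating between $L^p$ and $L^\infty$ proves the case $m=0$.

Fix a unit vector $\nu$ pointing into $\mathcal C_i$. On each line parallel to $\nu$, form the union of the segments $\{x+t\nu:0<t<\varrho/2\}$ with $x\in\Omega\cap U_i$. This union lies in $\Omega$ and covers the part of $\Omega\cap U_i$ on the line. Its components can be divided into intervals $I$ of length between $\varrho/2$ and $\varrho$.

Use the local polynomial at the midpoint of $I$. Inequality (3.2) and Cauchy's estimate for the error give, for $j\le m$,
$$
\|(\nu\cdot\nabla)^jv\|_{L^q(I)}\le C(n^2/\varrho)^j\big(\|v\|_{L^q(I)}+|I|^{1/q}e^{-M}\|v\|_\infty\big).
$$
Take $q$th powers, sum over the intervals, and integrate over the lines. For $q=\infty$, take suprema instead. The case $m=0$ gives $e^{-M}\|v\|_\infty\le\|v\|_q$, so
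$$
\|(\nu\cdot\nabla)^jv\|_{L^q(\Omega\cap U_i)}\le C(n^2/\varrho)^j\|v\|_q.
$$
The admissible $\nu$ form an open subset of the sphere. Finitely many operators $(\nu\cdot\nabla)^j$ therefore span all derivatives of order $j$. Summing over $i$ and using the case $m=0$ once more completes the proof. ∎

## 7. Inverse-inequality lower bounds

### 7.1. Exponentials from exterior features

We first record a propagation principle for holomorphic maps that are small on a dense set.

**Lemma 7.1.** *Let $F$ be a holomorphic map from a fixed ball in $\mathbb C^k$ with real center into a Banach space, with $\|F\|\le C_1$. Suppose that the real points where $\|F\|\le e^{-c_1M}$ are $C_1/M$-dense in the concentric real ball of half the radius. Then $\|F\|\le e^{-cM}$ on a fixed smaller concentric complex ball. The constants do not depend on $F$ or on the Banach space.*

*Proof.* By duality and rescaling, we may assume that $F$ is scalar and that the ball is the unit ball. Let $A$ be twice the constant in (3.1) for the real ball of radius $1/2$, and put $a=1/(2A)$. Let $P$ be the Taylor polynomial of $F$ of degree $n=\lfloor\kappa M\rfloor$, so that $|F-P|_a\le C_1a^n$.

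Let $\mu$ be the maximum modulus of $W(\xi)=P(\xi)(1-|\xi|^2/a^2)^n$ on the real ball of radius $a$. We may assume that $\mu>0$. By (3.1), $|P|_a\le A^n\mu$. A maximum point $\xi_*$ therefore satisfies $1-|\xi_*|^2/a^2\ge1/A$, and hence $a-|\xi_*|\ge a/(2A)$.

Bernstein's inequality on segments bounds the directional derivatives of $W$ by $12An\mu/a$ within distance $a/(4A)$ of $\xi_*$. For small fixed $\kappa$, it follows that $|W|\ge\mu/2$ within distance $C_1/M$ of $\xi_*$. This neighborhood contains a point where $|F|\le e^{-c_1M}$. Thus
$$
|F|_a\le C_1a^n+2A^n\big(e^{-c_1M}+C_1a^n\big).
$$
Requiring also $\kappa\log A\le c_1/2$ proves the lemma. ∎

Let $\Sigma=\{s\in\mathbb C:\operatorname{Re}s>-1/M,\ |\operatorname{Im}s|<1/M\}$. Let $Y_\gamma$ be the Banach space of holomorphic functions on $\Sigma$ with finite norm $\sup_\Sigma e^{\gamma M\operatorname{Re}s}|f(s)|$.

**Lemma 7.2.** *Fix $\delta>0$. There are $0<\gamma<\alpha_1<\alpha_2$ and $c>0$ such that*
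$$
\operatorname{dist}_{Y_\gamma}\big(e^{-M\alpha s},\,E_u\cap Y_\gamma\big)\le e^{-cM}
$$
*for all $u\in[-R,R-\delta]$ and all $\alpha\in[\alpha_1,\alpha_2]\cap(2/M)\mathbb Z$.*

*Proof. Gaussian features.* Take $\gamma=\delta/4$. The map $\beta\mapsto\phi_\beta$ from (4.1) is holomorphic and uniformly bounded from the disk $|\beta-\delta/2|<\delta/4$ into $Y_\gamma$. Its image in the quotient by $E_u\cap Y_\gamma$ vanishes at the points $\beta=b-u$. By Lemma 7.1, there is a fixed $0<\rho\le\delta/16$ such that $\phi_\beta$ is within $e^{-cM}$ of $E_u\cap Y_\gamma$ for $|\beta-\delta/2|\le2\rho$.

For real $\beta$ with $|\beta-\delta/2|\le\rho$, use the identity
$$
e^{-2M\beta s}=\int_{\mathbb R}\phi_{\beta+t}(s)\frac{e^{-t^2/\varepsilon^2}}{\sqrt\pi\,\varepsilon}\,dt
=e^{-2M\beta s}\int_{\mathbb R}\frac{e^{-(t+\ell s)^2/\varepsilon^2}}{\sqrt\pi\,\varepsilon}\,dt.
$$
The part with $|t|\le\rho$ is within $e^{-cM}$ of $E_u\cap Y_\gamma$.

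Consider the remaining part, multiplied by the weight $e^{\gamma M\operatorname{Re}s}$. For $\operatorname{Re}s\le1$ it is at most $Ce^{-\rho^2/(4\varepsilon^2)}$, since $\ell\le\rho/2$. For $\operatorname{Re}s\ge1$ it is at most $Ce^{-(2\beta-\gamma)M}$. Both bounds are at most $e^{-cM}$, because $\varepsilon^{-2}=M/\ell$. The assertion follows with $\alpha=2\beta$.

*Tanh and tanh-difference features.* We use a rational form of the tail cancellation in [1, Lemma 7.4]. For a fixed $\kappa>0$, select $Q=\lceil\kappa M\rceil$ distinct offsets in $[u+\delta/2,u+\delta]$. Their parameters in (5.1) satisfy $x_b\le x_*:=e^{-\delta/\varepsilon}$, and $x_*\to0$.

Let $\mathcal Q(z)=\prod(1+x_bz)$ over the selected offsets. For an integer $1\le j\le Q/2$, let $\mathcal Q_j$ be its Taylor section of degree $Q-1-j$. Put
$$
g_j(z)=z^j\mathcal Q_j(z)/\mathcal Q(z).
$$
This function vanishes at zero and at infinity. Its partial fraction expansion is thus $\sum a_b/(1+x_bz)$ with $\sum a_b=0$. By (5.1), it is a combination of the selected tanh features.

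For $|z|\le e^3$, we have $|\mathcal Q|\ge2^{-Q}$ and $|\mathcal Q-\mathcal Q_j|\le2^Q(x_*|z|)^{Q-j}$. Therefore
$$
|g_j(z)-z^j|\le4^Qx_*^{Q/2}|z|^Q.
$$
For the tanh difference, use $(g_j(e^2z)-g_j(e^{-2}z))/(2\sinh2j)$ instead. Its error is at most $(4e^2)^Qx_*^{Q/2}|z|^Q$ for $|z|\le e$.

Since $z^j=e^{-2js}$, the assertion holds with $\gamma=\kappa/4$, $\alpha_1=\kappa/2$, and $\alpha_2=\kappa$. ∎

### 7.2. Polynomial boundary layers

At a vertex $x_0$ of a convex polytope, let $\mathcal K$ be the closed cone generated by $x_0-\Omega$. Its dual cone has nonempty interior, and $\omega\cdot x_0=R$ for at most one unit vector $\omega$. We can therefore fix a unit vector $\omega_0$ and constants $0<\theta\le1$ and $\delta>0$ such that
$$
\omega\cdot y\ge\theta|y|\quad(y\in\mathcal K),\qquad \omega\cdot x_0\le R-\delta\tag{7.1}
$$
for all unit vectors $\omega$ near $\omega_0$.

**Proposition 7.3 (Boundary layers).** *In each of the following settings there are constants $\alpha_0,c_1>0$ with the stated property.*

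*(a) Fix $\delta>0$. For $u\in[-R,R-\delta]$ and every univariate polynomial $P$ of degree at most $c_1M$, some $f\in E_u$ satisfies*
$$
|f(s)-P(s)e^{-M\alpha_0s}|\le\|P\|_c\,e^{-c_1M}\qquad(s\in\Sigma).
$$

*(b) At a vertex as above, there is a linear map $P\mapsto v_P\in V_M$ on the $d$-variate polynomials of degree at most $c_1M$ such that*
$$
|v_P(x_0-\ell y)-P(y)e^{-M\alpha_0\omega_0\cdot y}|\le\|P\|_c\,e^{-c_1M(1+|y|)}\qquad(y\in\mathcal K).
$$

*Proof.* Take the constants of Lemma 7.2, and put $\alpha_0=(\alpha_1+\alpha_2)/2$. We prove (b) first. Let $Y$ consist of the continuous functions on $\mathcal K$ with finite norm $\sup e^{\gamma\theta M|y|}|f(y)|$. Regard elements of $V_M$ as functions of $y$.

Let $F(\zeta)$ be the class of $e^{-M\zeta\cdot y}$ in $Y/(V_M\cap Y)$. By (7.1), $F$ is holomorphic and bounded by one on a fixed complex ball about $\xi_0=\alpha_0\omega_0$. Lemma 7.2 gives $\|F\|\le e^{-cM}$ at the points $\alpha\omega$ of this ball with $\omega\in X_M$ and $0<\alpha\in(2/M)\mathbb Z$. These points are $C/M$-dense in the real ball of half the radius.

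By Lemma 7.1, $\|F\|\le e^{-cM}$ on a polydisk of fixed radius $\rho$ about $\xi_0$. For each multi-index $\beta$ with $|\beta|\le\rho M$, Cauchy's estimate gives
$$
\operatorname{dist}_Y\big(y^\beta e^{-M\xi_0\cdot y},V_M\cap Y\big)
=M^{-|\beta|}\|\partial^\beta F(\xi_0)\|
\le\frac{\beta!}{(\rho M)^{|\beta|}}e^{-cM}\le e^{-cM}.
$$
Choose an approximant for each monomial and extend linearly. This proves (b).

For (a), apply the same argument in one variable to the class of $e^{-M\zeta s}$ in $Y_\gamma/(E_u\cap Y_\gamma)$. This map is uniformly bounded for $|\zeta-\alpha_0|<(\alpha_2-\alpha_1)/2$. ∎

### 7.3. Matching orders

*Proof of (2.2).* Let $h_\Omega(\omega)=\sup_\Omega\omega\cdot x$. In each of the three cases there is a unit vector $\omega_0$ with $h_\Omega(\omega_0)<R$. For a polytope, choose it as in (7.1). Take $\omega\in X_M$ nearest to $\omega_0$, and put $u=h_\Omega(\omega)$. Then $u\le R-\delta$ for a fixed $\delta>0$, and $s(x)=(u-\omega\cdot x)/\ell$ is nonnegative on $\Omega$.

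Set $k=d+m+1$ and $n=\lfloor\kappa M\rfloor$, and let
$$
F(s)=\psi_n(s)^ke^{-M\alpha_0s}.
$$
For small fixed $\kappa$, Proposition 7.3(a) and (3.4) give $f\in E_u$ with $|f-F|\le e^{-cM}$ on $\Sigma$. By Cauchy's estimate, the derivatives through order $m$ obey a bound of the same form on $[0,\infty)$.

For $s\ge1$ and small $\kappa$, we also have $|F(s)|\le(6s)^{kn}e^{-M\alpha_0s}\le e^{-cM}$. Thus $v(x)=f(s(x))\in V_M$ satisfies
$$
|v(x)|\le\min\{1,(n^2s(x))^{-k}\}+2e^{-cM}\qquad(x\in\Omega).\tag{7.2}
$$

On $[0,n^{-2}]$, every factor in (3.3) is positive and decreasing. All terms in the Leibniz expansion of $(-1)^mF^{(m)}$ are therefore nonnegative. Keeping one term that differentiates $m$ copies of the first factor gives
$$
(-1)^mF^{(m)}(s)\ge\sin^{-2m}(\pi/n)\,F(s)\ge cn^{2m}.
$$
Writing $\Omega(t)=\{x\in\Omega:s(x)\le t\}$, we obtain
$$
|(\omega\cdot\nabla)^mv|\ge c\Lambda^m\quad\text{on }\Omega(n^{-2}).\tag{7.3}
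$$
Estimates (7.2) and (7.3) prove case 3.

Now let $\Omega$ be convex. Contraction toward a support point gives $|\Omega(\lambda t)|\le\lambda^d|\Omega(t)|$ for $\lambda\ge1$. In particular, $W=|\Omega(n^{-2})|\ge c\Lambda^{-d}\ge cM^{-3d}$. Summing (7.2) over dyadic layers gives $\|v\|_p\le CW^{1/p}$. By (7.3),
$$
I_{m,p,q}\ge c\Lambda^mW^{1/q-1/p}.
$$
This proves case 2. For a polytope, (7.1) also gives $W\le C\Lambda^{-d}$, which proves case 1. ∎

*Proof of Corollary 2.3.* Let $\lambda_-\ge1$ and $\lambda_+=I_{m,2,2}^2$ be the extreme eigenvalues of the $H^m$ form relative to the $L^2$ form on $V_M$. For every basis,
$$
\lambda_+\le\frac{\lambda_{\max}(H_m)}{\lambda_{\min}(H_0)},\qquad
\lambda_-\ge\frac{\lambda_{\min}(H_m)}{\lambda_{\max}(H_0)}.
$$
Hence $\kappa_2(H_0)\kappa_2(H_m)\ge\lambda_+/\lambda_-$. The additional hypothesis gives $\lambda_-\le C$, and (2.2) proves the lower bound.

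Conversely, take $L^2$-orthonormal eigenfunctions and multiply each by its eigenvalue to the power $-1/4$. Both condition numbers then equal $(\lambda_+/\lambda_-)^{1/2}$, and (2.1) applies. ∎

### 7.4. The role of exterior offsets

The family of [2] assumes $0\in\Omega$ and keeps only the positive midpoint offsets below $h_\Omega(\omega)$ plus a vanishing margin. It spans a subspace of one of our spaces, so (2.1) applies. For Gaussians, trimming lowers the exponent strictly.

**Proposition 7.4.** *For the Gaussian family of [2], inequality (2.1) holds with $M^{5/2}\log M$ in place of $\Lambda_+$.*

*Proof.* Put $L=M\log M$. By [2, Theorem 2.1], the $L^2$ Gram matrix has condition number at most $e^{CL}$. A feature with smallest offset has squared norm at least $c\varepsilon$. The output coefficients of any $v$ therefore have absolute sum at most $e^{CL}\|v\|_{L^\infty(\Omega)}$.

Set $\varrho=\varepsilon\sqrt L$. Every feature is bounded by $e^{4L}$ on complex balls of radius $2\varrho$ with real centers. Taylor polynomials of degree $n\asymp L$ thus satisfy the hypothesis of Lemma 6.1. Since $\varepsilon\asymp\sqrt{\log M}/M$, we have $n^2/\varrho\asymp M^{5/2}\log M$. ∎

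## 8. Sampling estimates

*Proof of Theorem 2.4.* Use Proposition 7.3(b), decreasing $c_1$ so that $c_1\le\alpha_0$. Write $x=x_0-\ell y$ and $s=\omega_0\cdot y$, so that $\theta|y|\le s\le|y|$ on $\mathcal K$. Put $\mathcal K_\rho=\{y\in\mathcal K:s\le\rho\}$. For large $M$, the set $x_0-\ell\mathcal K_1$ lies in $\overline\Omega$.

*Step 1: construct localized functions.* Let $k\ge1$ and $n\ge2$ be integers with $kn\le\kappa M$, and put $\rho=n^{-2}$. Let $U$ be a polynomial of degree at most $k$ whose modulus has mean one on $\mathcal K_\rho$. By (3.1) and scaling,
$$
\|U\|_c\le(An^2)^k,\qquad |U(y)|\le(A_1s/\rho)^k\quad(y\in\mathcal K,\ s\ge\rho),
$$
where $A_1=A/\theta$. The polynomial $P=U\psi_n(s)^{2k}$ has degree at most $2kn$ and norm at most $A_2^{kn}$, for a fixed $A_2\ge1$.

Fix $\kappa\le\min\{1,c_1/2\}$ so small that $A_2^{\kappa}(s/\theta)^{2\kappa}\le e^{c_1s/2}$ for all $s\ge1$. Then $\|P\|_c\le e^{c_1M/2}$, and $|P(y)|\le e^{c_1Ms/2}$ for $s\ge1$. Put $v=v_P$ and $c_2=c_1/4$. Using (3.4) for $s\le1$ and the preceding bound for $s\ge1$, we obtain
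$$
|v|\le(A_1\rho/s)^ke^{-c_2Ms}+2e^{-c_2M(1+s)}\qquad(s\ge\rho).\tag{8.1}
$$
Moreover,
$$
\frac1{|\mathcal K_\rho|}\int_{\mathcal K_\rho}|v(x_0-\ell y)|\,dy\ge e^{-k-\alpha_0M\rho}-e^{-c_2M}.\tag{8.2}
$$

*Step 2: choose the parameters.* Put $t=\Lambda\eta$. By (2.3),
$$
\#\{z\in Z:s(z)\le s'\}\le A_0\Big(\frac{M^2s'}{\theta t}\Big)^d\qquad(s'\ge t/M^2).\tag{8.3}
$$
Fix $c_3>0$ with $A_0(c_3/\theta)^d\le1/d!$, and put $C_1=1+2\alpha_0/\kappa$. Then fix $0<\kappa'\le\kappa/2$ such that
$$
C_1\kappa'\le\frac{c_2}2,\qquad \frac{c_3\kappa^2}{4\kappa'}\ge A_1e^{C_1+1}.
$$
Set
$$
k=\lfloor\kappa'\min\{t,M\}\rfloor,\qquad n=\lfloor\kappa M/k\rfloor,\qquad s_*=c_3kt/M^2.
$$
For large $t$ and $M$, we have $k\ge d+1$ and $c_3k\ge1$. Since $n\ge\kappa M/(2k)$, we also have $M\rho\le2k/\kappa$ and
$$
\frac{s_*}\rho\ge\frac{c_3\kappa^2t}{4k}\ge A_1e^{C_1+1}.\tag{8.4}
$$

By (8.3), at most $k^d/d!<\binom{k+d}d$ samples satisfy $s\le s_*$. The map $U\mapsto v_P$ is linear. We may therefore choose the normalized polynomial $U$ so that $v$ vanishes at all these samples.

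*Step 3: compare the norms.* Estimate (8.2) and Hölder's inequality give
$$
\|v\|_{L^p(\Omega)}\ge ce^{-C_1k}(\ell\rho)^{d/p}.
$$
Sum (8.1) over the layers $2^js_*<s\le2^{j+1}s_*$, using (8.3), $\#Z=\eta^{-d}$, and $k\ge d+1$. This gives
$$
\|v\|_{Z,p}\le C(A_1\rho/s_*)^ke^{-c_2Ms_*}(\ell s_*)^{d/p}+2e^{-c_2M(1+s_*)}.
$$
By (8.4), $(A_1\rho/s_*)^k(s_*/\rho)^d\le Ce^{-(C_1+1)k}$. Also $\ell\rho\ge M^{-3}$. Hence
$$
\frac{\|v\|_{Z,p}}{\|v\|_{L^p(\Omega)}}
\le C\big(e^{-k}+M^{3d}e^{-c_2M/2}\big)e^{-c_2Ms_*}
\le Ce^{-c(k+Ms_*)}.
$$
If $t\le M$, then $k\ge ct$. If $t\ge M$, then $Ms_*\ge ct$. The theorem follows for sufficiently large $t$. ∎

*Proof of Corollary 2.5. Equispaced samples.* The grid satisfies (2.3) with $\eta=1/(J+1)$ and $A_0=2^d$. Theorem 2.4 and the inequality $\Gamma_\infty\ge1$ give the lower bound.

For the upper bound we use the theorem of Coppersmith and Rivlin [12]. If a univariate polynomial of degree at most $n$ is bounded by one at $J'+1$ equispaced points, with $J'\ge2n$, then it is bounded by $Ce^{Cn^2/J'}$ on the interval they span.

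A maximum point of $|v|$ lies in a grid subcube with $J'=\lfloor a\ell J/(2\sqrt d)\rfloor$ steps per side. Apply the cited theorem in each variable to the polynomial of Theorem 2.1. For $J\ge CM/\ell$, this gives
$$
\|v\|_\infty\le Ce^{C\Lambda/J}\big(\|v\|_{Z_J,\infty}+e^{-M}\|v\|_\infty\big).
$$
If the constant in the condition on $J$ is large enough, the prefactor is at most $e^{M/2}$. The last term can then be absorbed.

*Random samples.* The number of samples within distance $2^j\eta$ of a fixed vertex has mean and variance at most $C2^{jd}$. Chebyshev's inequality and a union bound over $j\ge0$ give (2.3) with probability at least $1-\vartheta$, for $A_0$ depending on $\vartheta$. Theorem 2.4 gives the lower bound.

Put $K_*=|\Omega|I_{0,2,\infty}^2$. By [14, Theorem 1], the empirical Gram matrix of a basis orthonormal for $dx/|\Omega|$ is within $1/2$ of the identity, except with probability at most $2(\dim V_M)e^{-cn/K_*}$. Here $\dim V_M\le CM^d$, and $K_*\le C\Lambda^d$ by (2.1). This proves the upper bound. ∎

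## 9. Conclusion

For the ridge spaces of [1], a change of basis can replace the exponent $M^2/\log M$ by polynomial conditioning in two Sobolev norms at once. On convex domains other than the centered ball, and under the approximation conditions, it cannot do better than $(M^3/\log M)^m$. On convex polytopes, no change of basis removes the need for order $N^3/\log^dN$ uniformly spread samples in stable exact recovery. Regularized methods that are not exact on $V_M$ fall outside this statement.

Three gaps remain. For tanh and the tanh difference on the recursive grid with $d\ge3$, our inverse estimates differ by $\log^2M$ per derivative. For random samples, the necessary and sufficient sample sizes differ by one logarithm. Finally, we have not determined the inverse constants on centered balls or for the trimmed family of [2].
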